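# Expected Residual Minimization over Second-Order and Other Symmetric Cones: Solvability Criteria and a Sharp Bound in the Monotone Case

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies two expected residual minimization (ERM) formulations of affine stochastic complementarity problems over symmetric cones. We first settle two existence questions of Lin, Luo, Zhang and Zhang. Both answers are negative, and in each case we determine exactly the mean matrices for which existence is guaranteed. We then ask how large an $\varepsilon$-optimal point must be when no minimizer exists. For the slack formulation with a deterministic monotone matrix and a random constant term, norm $O(\varepsilon^{-(2^{m+1}-1)})$ always suffices, for both the natural residual and the Fischer–Burmeister function. Here $m$ is the rank of the cone minus the number of its irreducible factors. For second-order cones it is the number of blocks of dimension at least three. No feasibility or coercivity assumption is needed, and the exponent is optimal for every $m\ge1$. For the direct formulation with finitely many arbitrary matrices and bounded constant terms, we give a polynomial bound that does not depend on the probabilities. An application is the exact worst-case rate of the normalized proximal point iterates on possibly unsolvable monotone affine problems.

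**Keywords** ERM formulation · second-order cone · symmetric cone · Frank–Wolfe theorem · infeasibility detection

## 1 Introduction

Let $\mathcal K\subseteq\Re^n$ be a product of second-order cones (SOCs)
$$\mathcal K^\nu=\{(x_1,x_2)\in\Re\times\Re^{\nu-1}\mid \|x_2\|\le x_1\}$$
or, more generally, a symmetric cone. Its complementarity set is
$$\mathcal C:=\{(x,y)\in\mathcal K\times\mathcal K\mid x^Ty=0\}.$$
The affine complementarity problem asks for $x$ with $(x,Mx+q)\in\mathcal C$. We call $M$ *monotone* if $x^TMx\ge0$ for all $x$, and we write
$$\mathcal S(M):=\{d\mid (d,Md)\in\mathcal C\}.$$

We recall some facts about Jordan algebras [8]. The cone $\mathcal K$ consists of the squares of a Jordan product $\circ$ with identity $e$ and $(x\circ y)^Tz=x^T(y\circ z)$. It is an orthogonal product of irreducible cones $\mathcal K_i$ of ranks $r_i$. The corresponding blocks of $x$ are denoted by $x^i$. Put
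$$m=m(\mathcal K):=\sum_i(r_i-1),\qquad \alpha:=2^{m+1}-1 .$$
Since $\mathcal K^2$ is a product of two half-lines, for a product of SOCs $m$ counts the blocks of dimension at least three. For the cone of $r\times r$ positive semidefinite matrices, $m=r-1$.

Let $L_xy:=x\circ y$. For an idempotent $c$, the eigenspaces of $L_c$ are denoted by $V(c,0)$, $V(c,\frac12)$ and $V(c,1)$. The orthogonal projection $\pi_c$ onto $V(c,0)$ maps $\mathcal K$ onto the face $\mathcal K\cap c^\perp$, and
$$\|x-\pi_cx\|^2\le 2x^TL_cx=2c^Tx^2\le C\|x\|\,c^Tx\qquad(x\in\mathcal K).\tag{1}$$

A *complementarity function* is a map $\Phi$ whose zero set is $\mathcal C$. The natural residual and the Fischer–Burmeister function [10, 11] are
$$\Phi_{\rm NR}(x,y):=x-[x-y]_+,\qquad \Phi_{\rm FB}(x,y):=x+y-(x^2+y^2)^{1/2},$$
where $[\cdot]_+$ is the projection onto $\mathcal K$. Both act blockwise and are continuous and positively homogeneous. If $r=\Phi(x,y)$, $s=x-r$ and $t=y-r$, then
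$$s,t\in\mathcal K,\qquad s^Tt=\begin{cases}0&\text{for }\Phi_{\rm NR},\\ \|r\|^2/2&\text{for }\Phi_{\rm FB}.\end{cases}\tag{2}$$
For $\Phi_{\rm NR}$ this is Moreau's decomposition. For $\Phi_{\rm FB}$ it follows from the monotonicity of the square root [11] and from $(x+y-r)^2=x^2+y^2$.

Now let the data depend on a random variable $\xi$. Following Chen and Fukushima [5], Lin, Luo, Zhang and Zhang [12] considered the *direct* ERM formulation
$$\min_x\ \theta(x):=\mathbb E\big[\|\Phi(x,M(\xi)x+q(\xi))\|^2\big]\tag{3}$$
and the *slack* ERM formulation
$$\min_{(x,y)}\ \Theta(x,y):=\mathbb E\big[\|y-M(\xi)x-q(\xi)\|^2\big]+\|\Phi(x,y)\|^2 .\tag{4}$$
For $\Phi_{\rm NR}$ and SOCs of dimension at most two, they deduced from the Frank–Wolfe theorem [9] that (4) has a solution, and that (3) has one for finitely many scenarios. They asked whether the result for (3) holds in higher dimensions, and whether the result for (4) holds for $\Phi_{\rm FB}$ [12, Section 3].

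The first assertion fails even for one monotone scenario. On $\mathcal K^3$, take $M=pp^T$ with $p=(1,1,0)$, and $q=(0,0,1)$. Then $Mx+q$ never belongs to $\mathcal K^3$. However, for $\tau>0$ and $\rho=\sqrt{\tau^2+1}$, the point $x=\frac{\tau}{\rho-\tau}(\rho,-\tau,-1)$ is complementary to $(\rho,\tau,1)$, while $Mx+q=(\tau,\tau,1)$. Its natural residual therefore tends to zero as $\tau\to\infty$.

This leaves two problems: when is existence guaranteed, and what replaces the Frank–Wolfe theorem otherwise? Section 2 answers the first with necessary and sufficient conditions on the mean matrix. Section 3 contains the main result. If $M$ is deterministic and monotone, then (4) has $\varepsilon$-optimal points of norm $O(\varepsilon^{-\alpha})$, and the exponent $\alpha$ cannot be lowered when $m\ge1$. It does not depend on the dimensions of the SOCs or on the number of half-lines. Section 3 also gives a polynomial bound for (3) with finitely many matrices. Applications are given in Section 4.

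Earlier existence criteria for ERM, such as the stochastic $R_0$ property on the orthant [7], describe solution sets that are nonempty and *bounded*. Some failure of attainment is to be expected on curved cones, since a convex cone has the Frank–Wolfe property only if it is polyhedral [15]. See [16] for the related question of closed linear images, and [6] for recent mixed-integer results. Weak infeasibility over SOCs is analysed in [14].

Our upper bound uses the error bounds of Sturm [20] and Lourenço [13]. Applied directly to $\mathcal K\times\mathcal K$, they would lead to the exponent $2^{2m+1}-1$. The new step shows that monotonicity confines the regularization path near a fixed pair of complementary faces, which replaces $2m$ by $m$. The lower bound adapts Khachiyan's repeated-squaring example; see [17].

Throughout, $M(\xi)$ and $q(\xi)$ have finite second moments, with means $\bar M$ and $\bar q$. An *$\varepsilon$-solution* is a point whose objective value exceeds the infimum by at most $\varepsilon$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

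## 2 Existence of solutions

**Definition 1** A pair $(s,t)\in\mathcal C$ is *flat* if, for every $i$, each of $s^i$ and $t^i$ is either zero or an interior point of $\mathcal K_i$.

Blocks of rank one always meet this requirement.

### 2.1 The case of $\Phi_{\rm NR}$

We need two lemmas. The first is a standard asymptotic argument; compare [3].

**Lemma 1** *Let*
$$f(w)=\|Aw+a\|^2+\sum_{j=1}^Np_j\|\Phi_{\rm NR}(G_jw+g_j)\|^2,$$
*where $p_j>0$ and the $G_j$ are linear maps into $\Re^n\times\Re^n$. Suppose that all $G_jd$ are flat whenever $Ad=0$ and all $G_jd\in\mathcal C$. Then $f$ attains its infimum.*

*Proof* Let $w_k$ minimize $f(w)+\|w\|^2/k$. Any accumulation point of $\{w_k\}$ minimizes $f$. If there is none, we may assume $\|w_k\|\to\infty$ and $w_k/\|w_k\|\to d$. Since $f(w_k)\le f(0)$, homogeneity gives $Ad=0$ and $G_jd\in\mathcal C$ for all $j$.

Consider a block $(s^i,t^i)$ of $G_jd$. If both components vanish, the corresponding residual is the same at $w_k$ and at $w_k-d$. Suppose that $s^i$ is interior, so that $t^i=0$. For large $k$, at both points, the first argument of this residual minus the second lies in $\mathcal K_i$. The residual then equals its second argument, which is the same at both points. The remaining case is symmetric.

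Thus $f(w_k-d)=f(w_k)$ and $\|w_k-d\|<\|w_k\|$ for large $k$, a contradiction. ∎

**Lemma 2** *Let $(s,t)\in\mathcal C$, and suppose that $s^i$ or $t^i$ is a nonzero boundary point of $\mathcal K_i$. There is a linear map $D$ of block $i$, extended by zero, such that the line $(Ds,Dt)+\tau(s,t)$, $\tau\in\Re$, misses $\mathcal C$, while its distance from $\mathcal C$ tends to zero as $\tau\to+\infty$.*

*Proof* Let $u$ be the boundary point, and let $c$ be the sum of its spectral idempotents with positive eigenvalue. Since the block is irreducible and $c\ne0,e^i$, it contains a nonzero $z\in V(c,\frac12)$. The map $D=L_zL_c-L_cL_z$ is a derivation [8], so $\exp(D/\tau)$ is an automorphism. Hence
$$\tau\big(\exp(D/\tau)s,\ \exp(D/\tau)t\big)=\tau(s,t)+(Ds,Dt)+O(1/\tau)$$
belongs to $\mathcal C$ for $\tau>0$.

On the other hand, $Du=\frac12z\circ u\in V(c,\frac12)$. This vector is nonzero: $u-\lambda c\in\mathcal K$ for some $\lambda>0$, so $z^TL_uz\ge\lambda\|z\|^2/2$. Thus $\tau u+Du$ is orthogonal to $e-c$ but does not lie in $V(c,1)$. By (1), applied to $e-c$, it is not in $\mathcal K$. ∎

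We shall use the following two-point distribution. Given $d\ne0$, a point $(\hat x,\hat y)$ and $\Lambda>0$, let $B$ be the orthogonal projector onto $d^\perp$ and put $\bar q=\hat y-\bar M\hat x$. Give probability $\frac12$ to each of $(\bar M\pm\Lambda B,\ \bar q\mp\Lambda B\hat x)$. Then
$$\Theta(x,y)=\|y-\bar Mx-\bar q\|^2+\Lambda^2\|B(x-\hat x)\|^2+\|\Phi(x,y)\|^2 .\tag{5}$$

**Theorem 1** *Problem (4) with $\Phi_{\rm NR}$ has a solution for every distribution with mean matrix $\bar M$ if and only if $(d,\bar Md)$ is flat for every $d\in\mathcal S(\bar M)$. If this condition fails, there is a two-point distribution with mean matrix $\bar M$ for which (4) has no solution, whatever complementarity function is used.*

*Proof* The expectation in (4) is a nonnegative quadratic polynomial in $w=(x,y)$, so it has the form $\|Aw+a\|^2$. If $A(d,d')=0$, then $d'=M(\xi)d$ almost surely, and hence $d'=\bar Md$. Sufficiency follows from Lemma 1.

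Suppose that $(d,\bar Md)\in\mathcal C$ is not flat. Take $(\hat x,\hat y)=(Dd,D\bar Md)$ from Lemma 2, and $\Lambda=1$. The sum of the first two terms of (5) vanishes exactly on the line of that lemma. Hence $\Theta>0$ everywhere. This sum is also at most a constant times the squared distance to the line, so $\inf_{\mathcal C}\Theta=0$. ∎

The direct formulation needs a stronger condition, because an interior point of a cone can be an average involving boundary points.

**Theorem 2** *Problem (3) with $\Phi_{\rm NR}$ has a solution for every finitely supported distribution with mean matrix $\bar M$ if and only if, for every $d\in\mathcal S(\bar M)$ and every block with $r_i\ge2$,*
$$(\bar Md)^i=0\quad\text{and}\quad d^i\in\{0\}\cup\operatorname{int}\mathcal K_i .\tag{6}$$

*Proof* Assume (6), and suppose that $(d,M_jd)\in\mathcal C$ for every scenario matrix $M_j$. Averaging gives $d\in\mathcal S(\bar M)$. Since $\mathcal K_i$ is pointed, (6) implies $(M_jd)^i=0$ whenever $r_i\ge2$. Lemma 1 applies.

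If (6) fails for some $d$, there are two cases.

(I) Suppose that $(d,\bar Md)$ is not flat. Take $\hat x,\hat y,\bar q$ as in the proof of Theorem 1, and a basis $b_1,\dots,b_{n-1}$ of $d^\perp$. Give equal probabilities to the affine maps
$$x\mapsto \bar Mx+\bar q\pm\Lambda\, b_k^T(x-\hat x)\,e,\qquad k=1,\dots,n-1 .$$
They all agree on the line $\hat x+\Re d$. Since $\Phi_{\rm NR}$ is Lipschitz continuous, Lemma 2 gives $\theta(\hat x+\tau d)\to0$ as $\tau\to+\infty$.

A zero $x$ of $\theta$ belongs to $\mathcal K$ and satisfies $(e^Tx)\,b_k^T(x-\hat x)=0$ for all $k$. So either $x$ lies on the line, which Lemma 2 excludes, or $x=0$. If the origin is not on the line, then some $b_k^T\hat x\ne0$, and for large $\Lambda$ one of the maps sends the origin outside $\mathcal K$. Thus $\theta$ has no zero.

(II) Suppose that $(d,\bar Md)$ is flat. Then $d^i=0$ and $(\bar Md)^i$ is interior for some block with $r_i\ge2$. Let $h$ be one term in a spectral decomposition of $(\bar Md)^i$ along a Jordan frame, and put $M_\pm=\bar M\pm hd^T/\|d\|^2$. Both pairs $(d,M_\pm d)$ lie in $\mathcal C$, and $(M_-d)^i$ is a nonzero boundary point.

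Apply (I) to $M_-$ and this block. Here $\hat x=Dd=0$. Mix the resulting distribution, with equal weights, with the scenario $(M_+,0)$, which is solved by $\tau d$ for every $\tau\ge0$. The mean matrix is $\bar M$, and the infimum zero is not attained. ∎

For $m=0$ both criteria hold automatically, and we recover the existence results of [12].

### 2.2 The case of $\Phi_{\rm FB}$

**Theorem 3** *Problem (4) with $\Phi_{\rm FB}$ has a solution for every distribution with mean matrix $\bar M$ if and only if $\mathcal S(\bar M)=\{0\}$.*

*Proof* If $\mathcal S(\bar M)=\{0\}$, then $\|y-\bar Mx\|+\|\Phi_{\rm FB}(x,y)\|\ge\kappa\|(x,y)\|$ by homogeneity. Jensen's inequality shows that $\Theta$ is coercive.

Let $0\ne d\in\mathcal S(\bar M)$. By Theorem 1 we may assume that $(d,\bar Md)$ is flat. Let $I$ and $J$ be the sets of blocks in which $d$ and $\bar Md$, respectively, are interior. Then $I\ne\emptyset$. Use (5) with $\hat x=\hat y=-e$, and suppose that $(x,y)$ is a minimizer.

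Since $\Theta(\hat x,\hat y)$ does not depend on $\Lambda$, the point $x$ is within $O(1/\Lambda)$ of the line $-e+\Re d$. Put $p=\bar Mx+\bar q$. For $\Lambda$ large enough,
$$p^i\in-\operatorname{int}\mathcal K_i\quad(i\in I),\qquad x^i\in-\mathcal K_i\quad(i\in J).$$
Let $r,s,t$ be as in (2). For $i\in I$,
$$\|y^i-p^i\|^2+\|r^i\|^2\ \ge\ \tfrac12\|t^i-p^i\|^2\ \ge\ \tfrac12\|p^i\|^2 .$$
The two ends are not equal. Indeed, equality would force $t^i=0$, hence $r^i=y^i=0$ by (2), and then the left side would be $\|p^i\|^2$. For $i\in J$, (2) gives $\|r^i\|\ge\operatorname{dist}(x^i,\mathcal K_i)=\|x^i\|$.

Now replace $y^i$ by $p^i/2$ for $i\in I$, add $\tau(d,\bar Md)$, and let $\tau\to\infty$. The square root is Lipschitz near an interior point. By homogeneity, $\Phi_{\rm FB}(a+\tau u,b)\to b$ in any block in which $u$ is interior. So the above contribution of each $i\in I$ tends to $\frac12\|p^i\|^2$, and the residual in each $i\in J$ tends to $x^i$. All other terms of (5) are unchanged. The limit is smaller than $\Theta(x,y)$, a contradiction. ∎

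In particular, the second question of [12] has a negative answer already for $\mathcal K=\Re_+$ and $\bar M=0$.

## 3 Size of approximate solutions

### 3.1 The monotone case

In this subsection $M$ is deterministic and monotone. With $P=M+M^T$, the set
$$\mathcal S:=\mathcal S(M)=\{d\in\mathcal K\mid Md\in\mathcal K,\ Pd=0\}$$
is a closed convex cone. Let $\mathcal S^*$ be its dual cone. Since $d^T(t-Ms)=d^Tt+(Md)^Ts$ for $d\in\mathcal S$, we have
$$t-Ms\in\mathcal S^*\qquad(s,t\in\mathcal K).\tag{7}$$

We use the following known error bound. The version for faces follows by working in the span of the face, where it is itself a symmetric cone.

**Lemma 3** [13, 20] *Let $\mathcal F$ be a face of a symmetric cone and $L$ a linear subspace. On every bounded set there is a constant $C$ such that*
$$\operatorname{dist}(w,\mathcal F\cap L)\le C\big(\operatorname{dist}(w,\mathcal F)+\operatorname{dist}(w,L)\big)^{2^{-m(\mathcal F)}} .$$

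The next proposition is the central estimate.

**Proposition 1** *For each $q\in\mathcal S^*$ there is $C$ such that, for every $\varepsilon\in(0,1]$, some $(s,t)\in\mathcal C$ satisfies*
$$\|t-Ms-q\|\le\varepsilon,\qquad \|(s,t)\|\le C\varepsilon^{-\alpha}.$$

*Proof* For $\mu>0$, strong monotonicity gives a unique pair $(x(\mu),y(\mu))\in\mathcal C$ with $y(\mu)=(M+\mu I)x(\mu)+q$. This path is semialgebraic. Put $R=\|x(\mu)\|$ and $\eta=\mu R$. Complementarity gives
$$\eta R\le-q^Tx(\mu),\tag{8}$$
so $\eta\le\|q\|$. If the path has an accumulation point as $\mu\downarrow0$, that point proves the assertion. We may therefore assume $R\to\infty$. Put
$$\delta:=1+\sqrt\mu\,R,$$
and note that $\delta/R\to0$. All estimates below refer to $\mu\downarrow0$.

*Step 1: comparing points of the path.* Semialgebraic functions of one variable have Puiseux expansions. Hence
$$x(\mu)=\sum_{a\in E}\mu^ax_a+O(\delta),\qquad y(\mu)=\sum_{a\in E}\mu^ay_a+O(\delta),\tag{9}$$
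where $E$ is a finite set of negative rationals with $\delta=o(\mu^a)$ for all $a\in E$. Moreover, the orders of $R$ and $\delta$ do not change when $\mu$ is multiplied by a constant.

Let $\mu_j=2^j\mu$ for $0\le j\le|E|$. With $\Delta=x(\mu_j)-x(\mu_k)$, complementarity yields
$$\begin{aligned}\Delta^TM\Delta+x(\mu_j)^Ty(\mu_k)+x(\mu_k)^Ty(\mu_j)&=-\Delta^T\big(\mu_jx(\mu_j)-\mu_kx(\mu_k)\big)\\&=O(\delta^2).\end{aligned}\tag{10}$$
All three terms on the left are nonnegative. In particular, $P(x(2\mu)-x(\mu))=O(\delta)$. By (9), $(2^a-1)Px_a=0$ for every $a\in E$, so $Px(\mu)=O(\delta)$. Also $\|y(\mu)-Mx(\mu)\|\le2\|q\|$. Thus, with $w=(x(\mu),y(\mu))$ and $L=\{(d,Md)\mid Pd=0\}$,
$$\operatorname{dist}(w,L)=O(\delta).\tag{11}$$

*Step 2: a fixed pair of complementary faces.* We claim that some idempotent $c$, independent of $\mu$, satisfies
$$c^Tx(\mu)=O(\delta),\qquad (e-c)^Ty(\mu)=O(\delta).\tag{12}$$

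Let $X=\sum_jx(\mu_j)$ and $Y=\sum_jy(\mu_j)$. By (10), $X^TY=O(\delta^2)$. Let $c(\mu)$ be the sum of the spectral idempotents of $X$ whose eigenvalues are at most $\delta$. Then $c(\mu)^TX=O(\delta)$. Since $X-\delta(e-c(\mu))\in\mathcal K$, we also have
$$(e-c(\mu))^TY\le X^TY/\delta=O(\delta).$$
The summands of $X$ and $Y$ lie in $\mathcal K$, so these estimates hold for each summand separately. Inserting (9) gives
$$\sum_{a\in E}(2^a)^j\,\mu^a\,c(\mu)^Tx_a=O(\delta),\qquad 0\le j<|E| .$$
The coefficient matrix is a fixed invertible Vandermonde matrix. Therefore $c(\mu)^Tx_a=O(\delta\mu^{-a})\to0$. In the same way, $(e-c(\mu))^Ty_a\to0$.

The idempotents form a compact set. Any accumulation point $c$ of $c(\mu)$ satisfies $c^Tx_a=(e-c)^Ty_a=0$ for all $a\in E$. Now (9) gives (12).

*Step 3: the distance to $\mathcal S$.* Consider the face
$$\mathcal F=(\mathcal K\cap c^\perp)\times(\mathcal K\cap(e-c)^\perp)$$
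of $\mathcal K\times\mathcal K$. If $c^i$ has rank $k_i$, then block $i$ contributes factors of ranks $r_i-k_i$ and $k_i$. There are two cases.

(I) Every $k_i$ equals $0$ or $r_i$. Then $m(\mathcal F)=m$. Since $\|u\|\le Ce^Tu$ on $\mathcal K$, (12) gives $\operatorname{dist}(w/R,\mathcal F)=O(\delta/R)$.

(II) Some $k_i$ satisfies $0<k_i<r_i$. Then $m(\mathcal F)\le m-1$. By (1) and (12), $\operatorname{dist}(w/R,\mathcal F)=O(\sqrt{\delta/R})$.

The vectors $w/R$ are bounded, and the first component of any point of $\mathcal F\cap L$ lies in $\mathcal S$. In both cases, (11) and Lemma 3 yield
$$\operatorname{dist}(x(\mu)/R,\mathcal S)=O\big((\delta/R)^{2^{-m}}\big).$$

*Step 4: conclusion.* Since $q\in\mathcal S^*$, (8) implies $\eta\le\|q\|\operatorname{dist}(x(\mu)/R,\mathcal S)$. Hence $\eta\to0$ and, because $\mu=\eta/R$,
$$\eta^{2^m}\le C\Big(\frac1R+\sqrt{\frac\eta R}\Big).$$
It follows that $R\le C\max\{\eta^{-2^m},\eta^{1-2^{m+1}}\}\le C\eta^{-\alpha}$. Finally, $\eta=\|y(\mu)-Mx(\mu)-q\|$ is positive and continuous for small $\mu$, so it takes all sufficiently small positive values. Larger values of $\varepsilon$ are covered by enlarging $C$. ∎

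To treat $\Phi_{\rm FB}$ we need one more lemma.

**Lemma 4** *If $x^THx>0$ for all $x\neq0$, then $\Phi_{\rm FB}(x,Hx+h)=r$ has a solution for all $h$ and $r$.*

*Proof* For $\lambda\in[0,1]$, let $H_\lambda=\lambda H+(1-\lambda)I$ and $F_\lambda(x)=\Phi_{\rm FB}(x,H_\lambda x+\lambda h)-\lambda r$. By (2), a zero of $F_\lambda$ satisfies
$$(x-\lambda r)^T(H_\lambda x+\lambda h-\lambda r)=\lambda^2\|r\|^2/2 .$$
So the zeros are bounded uniformly in $\lambda$. Since $x^TF_0(x)\ge(2-\sqrt2)\|x\|^2$, the Brouwer degree of $F_0$, and hence of $F_1$, equals one on a large ball. ∎

**Theorem 4** *Suppose that $M(\xi)\equiv M$ is monotone. There is a constant $C$, depending only on $\mathcal K$, $M$ and $\bar q$, such that for every $\varepsilon\in(0,1]$ problem (4), with either $\Phi_{\rm NR}$ or $\Phi_{\rm FB}$, has an $\varepsilon$-solution satisfying*
$$\|(x,y)\|\le C\,\varepsilon^{-(2^{m+1}-1)} .$$

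*Proof* Put $\sigma^2=\mathbb E\|q(\xi)-\bar q\|^2$, $G=I-M$, $W=(I+GG^T)^{-1}$ and $\|p\|_W^2=p^TWp$. With $r,s,t$ as in (2),
$$\Theta(x,y)=\sigma^2+\|t-Ms-\bar q+Gr\|^2+\|r\|^2\ \ge\ \sigma^2+\|t-Ms-\bar q\|_W^2 .\tag{13}$$
Here we used that $\|p+Gr\|^2+\|r\|^2$ has minimum $\|p\|_W^2$, attained at $r=-G^TWp$.

Let $q^*$ be the point of $\mathcal S^*$ nearest to $\bar q$ in the norm $\|\cdot\|_W$, and let $r^*=-G^TW(q^*-\bar q)$. By (7),
$$\Theta\ge\Theta^*:=\sigma^2+\|q^*-\bar q\|_W^2 .\tag{14}$$
Take $(s,t)$ from Proposition 1 applied to $q^*$.

For $\Phi_{\rm NR}$, the point $(s+r^*,t+r^*)$ has residual $r^*$. By the equality in (13), its value is at most $\Theta^*+C\varepsilon$.

For $\Phi_{\rm FB}$, Lemma 4 provides $(s',t')$ with
$$t'-t=(M+\varepsilon^2I)(s'-s),\qquad \Phi_{\rm FB}(s'+r^*,t'+r^*)=r^* .$$
By (2), $s',t'\in\mathcal K$, and
$$\varepsilon^2\|s'-s\|^2\le(s'-s)^T(t'-t)\le s'^Tt'=\|r^*\|^2/2 .$$
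Thus $\|s'-s\|\le C/\varepsilon$ and $\|t'-Ms'-q^*\|\le C\varepsilon$. The point $(s'+r^*,t'+r^*)$ again has value at most $\Theta^*+C\varepsilon$.

In both cases the infimum is $\Theta^*$, and the point constructed has norm $O(\varepsilon^{-\alpha})$. Rescaling $\varepsilon$ completes the proof. ∎

### 3.2 Optimality of the exponent

Let $\mathcal K_0$ be any symmetric cone with $m=m(\mathcal K_0)\ge1$, and let $\mathcal K=\mathcal K_0\times\Re^m_+$, so that $m(\mathcal K)=m$. Fix a Jordan frame for $\mathcal K_0$. Mark one of its elements in each irreducible block, and let $g$ be the sum of the marked elements.

There are $m$ unmarked elements. Normalize them to unit vectors $f_1,\dots,f_m$. Let $g_j$ be the normalized marked element in the block of $f_j$, and let $z_j$ be a unit vector in the joint Peirce $\frac12$-space of these two elements. The vectors $f_j,z_j,g_j$ span a subalgebra whose cone is a rotated $\mathcal K^3$. Hence
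$$(z_j^Tu)^2\le2\,(f_j^Tu)(g_j^Tu)\qquad(u\in\mathcal K_0).\tag{15}$$

For $s=(u,\tau)$, write $a_j=f_j^Tu$ and $b_j=z_j^Tu$, and define
$$Ms:=\Big(\sum_{j=1}^m\tau_jf_j+\sum_{j=1}^{m-1}\tau_jz_{j+1};\ \ -a_1-b_2,\ \dots,\ -a_{m-1}-b_m,\ \ \tau_m-a_m\Big),$$
$$q^*:=(z_1;0),\qquad v:=(g;0).$$
Then $s^TMs=\tau_m^2$, so $M$ is monotone. Also $Mv=M^Tv=0$, $v\in\mathcal S$ and $v^Tq^*=0$. If $s\in\mathcal S$, then $\tau_m=0$. The inclusion $Ms\in\mathcal K$ and (15) then give successively $a_m=b_m=0,\dots,a_1=b_1=0$. Hence $q^*\in\mathcal S^*$.

**Lemma 5** *For every $\Gamma\ge0$ there are $\kappa,\eta_0>0$ with the following property. If $0<\eta\le\eta_0$ and*
$$s\in\mathcal K,\quad t=Ms+q^*+h\in\mathcal K,\quad s^Tt\le\Gamma,\quad\|h\|\le\tfrac12,\quad v^Th\le\eta,$$
*then $v^Ts\ge\kappa\eta^{-\alpha}$.*

*Proof* Set $\tau_0=1$ and note that $v^Tt=v^Th\le\eta$. If $\tau_{j-1}\ge1$, then (15), applied to the $\mathcal K_0$-component of $t$, gives $(\tau_{j-1}-\frac12)^2\le C\eta(\tau_j+\frac12)$. For small $\eta$, induction yields $\tau_j\ge\kappa\tau_{j-1}^2/\eta\ge\tau_{j-1}$. Consequently,
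$$\tau_m\ge\kappa\,\eta^{-(2^m-1)},\qquad\|\tau\|\le\sqrt m\,\tau_m .\tag{16}$$

Let $R=\|s\|$, $\rho=\tau_m/R\in[1/R,1]$ and $\gamma=2^{-m}$. The last $m$ components of $t$ are nonnegative. Together with (15), this gives
$$a_m\le2R\rho,\qquad a_j\le|b_{j+1}|+\tfrac12\le\sqrt{2Ra_{j+1}}+\tfrac12\quad(j<m).$$
Hence $a_j\le CR\rho^{2\gamma}$ for every $j$. Apply (1) with $c$ the sum of the unmarked elements. The vector $u_0=\pi_cu$ is a nonnegative combination of the marked elements, and $\|u-u_0\|\le CR\rho^\gamma$.

Since $M^T(u_0;0)=0$, we have $(u_0;0)^T(q^*+h)=(u_0;0)^Tt\ge0$. Therefore
$$\Gamma\ge s^Tt=\tau_m^2+s^T(q^*+h)\ge\tau_m^2-CR\rho^\gamma-C\tau_m .$$
For small $\eta$ this implies $\tau_m^{2-\gamma}\le CR^{1-\gamma}$. By (16),
$$R\ge\kappa\,\tau_m^{\alpha/(2^m-1)}\ge\kappa\,\eta^{-\alpha}.$$
In particular, $\rho\to0$ uniformly as $\eta\to0$. So $\|u_0\|\ge R/2$ for small $\eta$, and $v^Ts=g^Tu_0\ge\kappa R$. ∎

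**Theorem 5** *Let $\mathcal K_0$ be a symmetric cone with $m=m(\mathcal K_0)\ge1$. On $\mathcal K_0\times\Re^m_+$ there are a monotone matrix $M$, a vector $\bar q$ and $\kappa>0$ with the following property. If $M(\xi)\equiv M$ and $q(\xi)$ has mean $\bar q$, then for all sufficiently small $\varepsilon>0$ every $\varepsilon$-solution of (4), with either $\Phi_{\rm NR}$ or $\Phi_{\rm FB}$, satisfies*
$$\|x\|\ge\kappa\,\varepsilon^{-(2^{m+1}-1)} .$$

*Proof* Use the data above and put $\bar q=q^*-W^{-1}v$. If $q^*+h\in\mathcal S^*$, then $v^Th\ge0$ and
$$\|q^*+h-\bar q\|_W^2=\|q^*-\bar q\|_W^2+2v^Th+\|h\|_W^2 .$$
So $q^*$ is the nearest point used in (14).

Given an $\varepsilon$-solution, define $r,s,t$ by (2) and put $h=t-Ms-q^*$. By (13), $2v^Th+\|h\|_W^2\le\varepsilon$, and $\|r\|$ is bounded independently of $\varepsilon\le1$. By (2), $s^Tt$ is bounded as well. Lemma 5 gives $\|s\|\ge\kappa\varepsilon^{-\alpha}$, and $x=s+r$. ∎

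Thus the exponent is attained both for $m$ SOCs of any dimensions at least three and for one semidefinite cone of order $m+1$, in each case together with $m$ half-lines.

### 3.3 General matrices

Without monotonicity, one can still reduce the size of a point while almost preserving its residual in every scenario.

**Theorem 6** *For each $n$ there is an exponent $\omega(n)$ with the following property. Let $\mathcal K\subseteq\Re^n$ be a symmetric cone, $\Phi\in\{\Phi_{\rm NR},\Phi_{\rm FB}\}$, $\mathcal M$ a finite set of matrices and $\beta>0$. There is $C$ such that, for every $\varepsilon\in(0,1]$ and every $x$, some $x'$ with $\|x'\|\le C\varepsilon^{-\omega(n)}$ satisfies*
$$\|\Phi(x',Mx'+q)\|\le\|\Phi(x,Mx+q)\|+\varepsilon\qquad(M\in\mathcal M,\ \|q\|\le\beta).\tag{17}$$
*Consequently, for every distribution with $M(\xi)\in\mathcal M$ and $\|q(\xi)\|\le\beta$,*
$$\min_{\|x\|\le C\varepsilon^{-\omega(n)}}\sqrt{\theta(x)}\ \le\ \inf_x\sqrt{\theta(x)}+\varepsilon .$$

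*Proof* Both functions are $3$-Lipschitz in $y$. For $\Phi_{\rm NR}$ this is clear. For $\Phi_{\rm FB}$, let $\lambda>0$. The derivative of $h=(x^2+y^2+\lambda e)^{1/2}$ with respect to $y$ is $L_h^{-1}L_y$. Its norm is at most $\sqrt2$, because $L_y^2\preceq L_{y^2}\preceq L_{h^2}\preceq2L_h^2$. Now let $\lambda\downarrow0$.

Fix $\varepsilon$ and a finite $(\varepsilon/9)$-net $Q$ of the ball $\|q\|\le\beta$. Assign to $x$ the vector of nonnegative integers
$$\big(\lfloor3\|\Phi(x,Mx+q)\|/\varepsilon\rfloor\big)_{M\in\mathcal M,\,q\in Q}.$$
By Dickson's lemma, the set of these vectors has finitely many minimal elements. Choose a point for each of them. For every $x$, one of the chosen points satisfies (17) with error $\varepsilon/3$ on $Q$, and hence with error $\varepsilon$ on the ball.

Let $Z$ be the set of pairs $(\varepsilon,R)$, with $\varepsilon>0$ and $R\ge0$, such that every $x$ admits $x'$ with $\|x'\|\le R$ and (17). We have shown that $R(\varepsilon):=\inf\{R\mid(\varepsilon,R)\in Z\}$ is finite.

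The relation $r=\Phi(x,y)$ can be written as a system of quadratic equations with $O(n)$ auxiliary variables, by writing elements of $\mathcal K$ as squares. So $Z$ is defined by a formula with three blocks of quantifiers, $\forall x\,\exists x'\,\forall(q,\dots)$. Each block has $O(n)$ variables, and all polynomials have degree at most two. The last block can be shared by all $M\in\mathcal M$, so only the number of polynomials depends on $\mathcal M$.

By quantifier elimination [4, Theorem 14.16], $Z$ has a quantifier-free description whose degrees are bounded in terms of the input degree and the block sizes alone. Call this bound $\omega(n)$. The boundary point $(\varepsilon,R(\varepsilon))$ is a zero of one of the finitely many nonzero polynomials in that description. For small $\varepsilon$, the leading coefficient in $R$ of each of them has modulus at least $\kappa\varepsilon^{\omega(n)}$. Cauchy's root bound gives $R(\varepsilon)\le C\varepsilon^{-\omega(n)}$. Since $R(\cdot)$ is nonincreasing, enlarging $C$ proves (17) on $(0,1]$. The last assertion follows from Minkowski's inequality. ∎

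*Remark 1* Well-quasi-ordering gives scenario-independent bounds in stochastic integer programming [2], and the use of degree bounds follows Solernó [19]. In Theorem 6, one ball serves for the true problem and for all of its Monte Carlo approximations.

*Remark 2* Finiteness of $\mathcal M$ cannot be replaced by boundedness. On $\Re^2_+$, take $\Phi_{\rm NR}$ and $M(\xi)x+q=(0,\xi x_1-1)$ with $0<\xi\le1$. Then $\inf\theta=0$, but $\theta(x)\ge\frac14\operatorname{Prob}\{\xi\le1/(2R)\}$ for $\|x\|\le R$. This probability can decay arbitrarily slowly.

## 4 Applications

### 4.1 Stochastic conic quadratic programs

Consider
$$\min\ \tfrac12u^THu+c(\xi)^Tu\quad\text{s.t.}\quad u\in\mathcal K',\ \ Au-b(\xi)\in\mathcal K'',$$
where $H$ is symmetric positive semidefinite and $\mathcal K',\mathcal K''$ are symmetric cones. Its Karush–Kuhn–Tucker system is a complementarity problem on $\mathcal K'\times\mathcal K''$ with the deterministic monotone matrix
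$$M=\begin{bmatrix}H&-A^T\\A&O\end{bmatrix}.$$
Free variables and equations can be included by adding half-lines, which does not change $m$. In both the gas and the power flow models of [12], uncertainty enters in this way, through right-hand sides.

Theorem 4 applies even if the program is infeasible or has a duality gap. Restricting (4) to a ball of radius $R$ changes its optimal value by $O(R^{-1/(2^{m+1}-1)})$. Moreover, by the proof of Theorem 4, that optimal value is the same for $\Phi_{\rm NR}$ and $\Phi_{\rm FB}$.

### 4.2 Proximal iterations on unsolvable problems

Let $M$ be monotone. The proximal point method defines $x_{k+1}=T(x_k)$ by
$$\big(x_{k+1},\ Mx_{k+1}+q+x_{k+1}-x_k\big)\in\mathcal C .$$
The map $T$ is a resolvent of a maximal monotone operator, so it is firmly nonexpansive. By (7) and Proposition 1, $\nu:=\operatorname{dist}(q,\mathcal S^*)$ is the distance from $q$ to the constant terms for which the problem is solvable.

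Pazy [18] proved that the normalized iterates of a nonexpansive map converge. This is a basis for infeasibility detection, and the rate $O(1/k)$ is known when the minimal displacement is attained, as in linear programming [1]. Combining the comparison argument of [1, 18] with Proposition 1 gives a rate without that assumption.

**Theorem 7** *For every monotone $M$ and all $q$ and $x_0$, there is $C$ such that*
$$0\le\frac{\|x_k-x_0\|}k-\nu\le C\,k^{-1/2^{m+1}}\qquad(k\ge1).$$
*For the data of Subsection 3.2, with $q=q^*$ and $x_0=0$, the middle expression is at least $\kappa k^{-1/2^{m+1}}$ for all large $k$.*

*Proof* By (7), $q+x_j-x_{j-1}\in\mathcal S^*$ for every $j$. Averaging gives the first inequality.

Apply Proposition 1 to the Euclidean projection of $q$ onto $\mathcal S^*$, and put $w_0=s-(t-Ms-q)$. Then $T(w_0)=s$, $\|T(w_0)-w_0\|\le\nu+\varepsilon$ and $\|w_0\|\le C\varepsilon^{-\alpha}$. Every step of the orbit $w_j=T^j(w_0)$ has length at most $\nu+\varepsilon$. Hence
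$$\|x_k-x_0\|\le2\|x_0-w_0\|+k(\nu+\varepsilon).$$
Taking $\varepsilon=k^{-1/(\alpha+1)}$ proves the upper bound.

In the example, $\nu=0$. Put $h_j=x_j-x_{j-1}$. Firm nonexpansiveness gives $\sum_j\|h_j-(w_j-w_{j-1})\|^2<\infty$ for every choice of $\varepsilon$, so $h_j\to0$. Also $v^Th_j\ge0$, since $q^*+h_j\in\mathcal S^*$.

Let $\rho_k=v^Tx_k/k$, which tends to zero. Some $j\in(k/2,k]$ satisfies $v^Th_j\le2\rho_k$. For large $k$, Lemma 5 applies to $x_j$ with $\Gamma=0$ and any $\eta\in(2\rho_k,\eta_0]$. Thus $\rho_k>0$ and
$$k\rho_k=v^Tx_k\ge v^Tx_j\ge\kappa\rho_k^{-\alpha}.$$
Therefore $\|x_k\|/k\ge\kappa\rho_k\ge\kappa k^{-1/(\alpha+1)}$. ∎

## 5 Conclusions

We have characterized the mean matrices that guarantee solvability of the slack ERM formulation for both residuals, and of the direct formulation with finitely many scenarios for the natural residual. This settles the two questions in [12, Section 3]. For the slack formulation with a deterministic monotone matrix, the Frank–Wolfe theorem is replaced by the bound $O(\varepsilon^{-(2^{m+1}-1)})$, whose exponent is optimal for every $m\ge1$.

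The criteria of Section 2 concern all distributions with a given mean matrix, so a particular problem may have a solution when they fail. The exponent in Theorem 6 is not claimed to be optimal. Determining the best exponent for the direct formulation remains open.

## References

1. D. Applegate, M. Díaz, H. Lu and M. Lubin, *Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming*, SIAM Journal on Optimization, 34 (2024), 459–484.
2. M. Aschenbrenner and R. Hemmecke, *Finiteness theorems in stochastic integer programming*, Foundations of Computational Mathematics, 7 (2007), 183–227.
3. A. Auslender and M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer, 2003.
4. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.
5. X. Chen and M. Fukushima, *Expected residual minimization method for stochastic linear complementarity problems*, Mathematics of Operations Research, 30 (2005), 1022–1038.
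6. A. Del Pia and B. Sommerfeld, *Frank-Wolfe theorems for mixed integer quadratic optimization*, arXiv:2611.15055, 2026.
7. H. Fang, X. Chen and M. Fukushima, *Stochastic $R_0$ matrix linear complementarity problems*, SIAM Journal on Optimization, 18 (2007), 482–506.
8. J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.
9. M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Research Logistics Quarterly, 3 (1956), 95–110.
10. M. Fukushima, Z.Q. Luo and P. Tseng, *Smoothing functions for second-order-cone complementarity problems*, SIAM Journal on Optimization, 12 (2001), 436–460.
11. M.S. Gowda, R. Sznajder and J. Tao, *Some P-properties for linear transformations on Euclidean Jordan algebras*, Linear Algebra and Its Applications, 393 (2004), 203–232.
12. G.H. Lin, M.J. Luo, D. Zhang and J. Zhang, *Stochastic second-order-cone complementarity problems: expected residual minimization formulation and its applications*, Mathematical Programming, 165 (2017), 197–233.
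13. B.F. Lourenço, *Amenable cones: error bounds without constraint qualifications*, Mathematical Programming, 186 (2021), 1–48.
14. B.F. Lourenço, M. Muramatsu and T. Tsuchiya, *Weak infeasibility in second order cone programming*, Optimization Letters, 10 (2016), 1743–1755.
15. J.E. Martínez-Legaz, D. Noll and W. Sosa, *Non-polyhedral extensions of the Frank-and-Wolfe theorem*, arXiv:1805.03451, 2018.
16. G. Pataki, *On the closedness of the linear image of a closed convex cone*, Mathematics of Operations Research, 32 (2007), 395–412.
17. G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, SIAM Journal on Optimization, 34 (2024), 977–1005.
18. A. Pazy, *Asymptotic behavior of contractions in Hilbert space*, Israel Journal of Mathematics, 9 (1971), 235–240.
19. P. Solernó, *Effective Łojasiewicz inequalities in semialgebraic geometry*, Applicable Algebra in Engineering, Communication and Computing, 2 (1991), 1–14.
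20. J.F. Sturm, *Error bounds for linear matrix inequalities*, SIAM Journal on Optimization, 10 (2000), 1228–1248.
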